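# Global Exponential Tracking Bounds for Corrected Projector-based Control of Lagrangian Systems with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projector-based controller of Evangelisti, Della Santina and Hirche has an exponential tracking guarantee while the trajectory stays in a certain region. We show that this restriction cannot be dropped, even with an exact model, and we remove it by adding one rank-one feedback term. For fully actuated systems with inertia bounded above and below and no torque limit, the error then converges exponentially to a ball from every initial state, however fast the gains vary. The model error is either bounded along the trajectory or controlled through a known kernel-norm bound. In the second case, with high probability, the radius is proportional to the posterior standard deviation along the reference. Rate and radius follow from one scalar minimization. For two or more degrees of freedom, they are sharp in the worst case over gain schedules, among laws that leave the prescribed impedance of a point mass unchanged. In this sense the range of rates and the weighted $\mathcal L_2$ gain are exact, and the position radius is optimal within a factor of two.

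## I. Introduction

A learned model lets a robot track accurately with low feedback gains, provided the remaining model error can be quantified. Gaussian Processes (GPs) quantify it through their posterior covariance. Lagrangian GPs (L-GPs) [2] also retain the energy structure on which passivity-based laws such as PD+ [3] rely.

Beckers, Kulić and Hirche [4] prove bounded tracking errors for computed torque control with variance-dependent gains. The robust designs [5], [6] reach small or vanishing errors by dominating the whole uncertainty with feedback, which overrides the prescribed compliance. Castañeda et al. [7] enforce a given control Lyapunov function through a cone program whose feasibility must be checked. Lederer, Umlauft and Hirche [8] bound the tracking error by the variance along the reference, for single-input linear systems with an unknown nonlinearity.

The closest work is that of Evangelisti, Della Santina and Hirche [1]. Their law keeps the components of gravity and friction that oppose the tracking error, and adapts its gains to the L-GP covariance. Their Theorem 1 asserts exponential convergence to a ball proportional to the model error. Its rate and radius depend on the unknown trajectory, however, and its proof concludes only in a region $\mathcal E$ that is not shown to be invariant. It also needs a bound on the model error along the actual motion, accelerations included.

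Varying gains pose a further difficulty. The conditions of Kronander and Billard [9] restrict how fast stiffness and damping change. Monmarché [10] gives sharp contraction conditions for a unit mass with constant scalar friction and position-dependent stiffness.

### A. Contribution

We strengthen [1, Theorem 1] as follows.

1. Three examples with exact models show that the original law has no global guarantee of the asserted form (Proposition 1).
2. After a correction that only adds nonnegative stiffness and damping, the guarantee is global, and the rate and the ratio of radius to model error are known in advance (Theorem 1). We assume bounded inertia and unlimited torque, but no bound on the Coriolis terms, the reference speed or the gain derivatives.
3. Under a kernel-norm bound, the radius involves only the covariance along the reference. One event of probability at least $1-\delta$ covers all times, references and initial states.
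4. For $N\ge2$, worst-case lower bounds match the rate and the $\mathcal L_2$ gain exactly, and the position radius within a factor of two (Theorem 2). They apply to every law that leaves the prescribed impedance of a point mass unchanged.
5. For the uncorrected law we obtain an explicit invariant region, provided the rate and the Coriolis terms are small enough (Corollary 1).

Several tools are borrowed. The sliding variable and the evaluation of the dynamics at a reference velocity are due to Slotine and Li [11]. The correction has the pointwise min-norm form of Freeman and Kokotović [12]. Lemma 1 is the hypercircle argument of [13]. Our margin describes a weighted pseudospectrum [14], and Lemma 2 is an explicit certificate of circle-criterion type [15]. Destabilization by rotating coefficients goes back at least to [16].

Section II states the problem and Section III the regression bound. Section IV contains the design and its analysis, Section V evaluates an example, and Section VI concludes.

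### B. Notation

$\|\cdot\|$ is the Euclidean or spectral norm, and $[z]_+=\max\{z,0\}$. We identify a coordinate plane with $\mathbb C$ when convenient. Solutions are understood in the sense of Filippov. References to [1] concern its arXiv version of June 2024.

## II. Problem Formulation

### A. Dynamical System

Consider the fully actuated system
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+d(\dot q)=\tau,\qquad q,\tau\in\mathbb R^N. \tag{1}$$
Here $g=\nabla U$, and $C$ is formed from the Christoffel symbols of $M$, so that $\dot M=C+C^\top$. The left side is linear in the unknown triple $\phi=(M,U,d)$. The controller uses a model $\hat\phi=(\hat M,\hat U,\hat d)$, with $\hat C$ and $\hat g$ formed in the same way.

**Assumption 1.** $M$ and $\hat M$ are symmetric, and $M$ is positive definite. The maps $M,\hat M,U,\hat U$ are $C^1$, the maps $d,\hat d$ are continuous, and the reference $q_d$ is $C^2$.

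### B. Problem Statement

Let $e=q-q_d$ and $x=(e,\dot e)$. The model error along a solution is
$$\tilde\tau=\tau-\hat M\ddot q-\hat C\dot q-\hat g(q)-\hat d(\dot q).$$

**Objective 1.** Keep the closed-loop impedance of [1], up to added nonnegative stiffness and damping. Guarantee that $x$ converges exponentially, from every initial state, to a ball proportional to the model uncertainty.

## III. GP Regression for Lagrangian Systems

### A. Background: The L-GP Posterior

The L-GP prior on $\phi$ has a mean $\phi_0$ and a reproducing kernel Hilbert space $\mathcal H$. The data consist of $n$ recorded inputs $(q_i,\dot q_i,\ddot q_i+\nu_i)$ and torques $y_i=\tau_i+\theta_i$, with noises $\nu_i$ and $\theta_i$.

Let $A$ stack the left side of (1) at the recorded inputs, and let $\Omega=\operatorname{diag}(\Omega_i)\succ0$ be the noise matrix used in the regression. Put $\tilde y=y-A\phi_0$ and $G=AA^*+\Omega$. The posterior mean, and the posterior covariance of a bounded linear map $Y:\mathcal H\to\mathbb R^N$, are
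$$\hat\phi=\phi_0+A^*G^{-1}\tilde y,\qquad \Sigma[Y]=YY^*-YA^*G^{-1}AY^*. \tag{2}$$

### B. Simultaneous Confidence Bound

The next assumption is needed only for the a priori form of the main theorem.

**Assumption 2.**

- $\underline mI\preceq M(q)\preceq mI$ for all $q$, with $\underline m>0$, and $\|\phi-\phi_0\|_{\mathcal H}\le B$.
- Point evaluations of $M$, its first derivatives, $\nabla U$ and $d$ are bounded on $\mathcal H$. They depend continuously on the point in operator norm.
- The training states are fixed. The noises are independent centered Gaussians, and $\Omega_i\succeq\operatorname{Cov}\theta_i+m^2\|\operatorname{Cov}\nu_i\|I$.

**Lemma 1.** Let Assumption 2 hold. Let $\Xi$ be the $(1-\delta)$-quantile of the chi-squared law with $nN$ degrees of freedom, and put $\beta=[B^2+\Xi-\tilde y^\top G^{-1}\tilde y]_+^{1/2}$. With probability at least $1-\delta$,
$$|v^\top Y(\phi-\hat\phi)|\le\beta\sqrt{v^\top\Sigma[Y]v}$$
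holds for all $v\in\mathbb R^N$ and all bounded linear $Y$ simultaneously.

*Proof:* See Appendix A.

## IV. Control Design

### A. The Natural Projector Law and Its Limits

For $\epsilon\ge0$ define
$$\Pi_\epsilon(u,v)=\frac{[u^\top v]_+}{\epsilon+\|u\|^2}\,u,\qquad \Pi_\epsilon(0,v)=0.$$
The law [1, (12), (15)] can be written as
$$\tau_0=\hat M(q)\ddot q_d+\hat C(q,\dot q)\dot q_d+\hat g(q)+\hat d(\dot q)-F, \tag{3}$$
$$F=\hat g(e)+K_Pe+\hat d(\dot e)+K_D\dot e+\Pi_\epsilon(e,\hat g(q))+\Pi_\epsilon(\dot e,\hat d(\dot q)). \tag{4}$$
It is analyzed in [1] with $\epsilon=0$ and simulated with $\epsilon>0$. We allow the adaptive gains $K_P,K_D$ to be any locally bounded Borel functions of $(t,x)$.

**Proposition 1.** Let the model be exact and $\tau=\tau_0$.

(a) *The gravity projector can sustain oscillations.* Consider $m\ddot q+k_gq=\tau$ with any constants $m,k_g,K_P,K_D>0$ and any $\epsilon\ge0$. For every $E>0$, some smooth periodic reference admits a smooth periodic solution with $\max|e|\ge E$.

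(b) *The friction projector can freeze the error.* Consider $m\ddot q+d_f\dot q=\tau$ with $q_d=vt$, $\epsilon=0$ and constants $m,d_f,v,K_P,K_D>0$. Every constant $e\in[-d_fv/K_P,0]$ is a solution.

(c) *Coriolis forces can trap the state.* There is a system with $N=3$, $\frac12I\preceq M\preceq I$ and $g=d=0$ with the following property. Let $q_d=0$, $K_D=d_0I$ and $k_0,d_0,k_1,E>0$. Then some smooth symmetric $K_P(t)$ with $\|K_P-k_0I\|\le k_1$ and $\|\dot K_P\|\le k_1$ admits a periodic solution with $\|e(t)\|\ge E$ for all $t$.

*Proof:* See Appendix B.

In (a) we have $\tilde\tau=0$, and the inequalities [1, (24)] hold for small values of their free parameters. So [1, Theorem 1] fails without the restriction to $\mathcal E$. By (c), deleting the projectors would not restore global convergence.

### B. Impedance Margin and Rank-One Correction

Split the restoring force as
$$F=Ke+D\dot e+f,\qquad \|K-k_0I\|\le k_1,\quad \|D-d_0I\|\le d_1, \tag{5}$$
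with constants $k_0>k_1\ge0$ and $d_0>d_1\ge0$. Here $K$, $D$ and $f$ are known, locally bounded Borel functions of $(t,x)$. The correction will not act on $K$ and $D$. The remainder $f$ collects everything else, such as quadratic drag or the projector terms. From now on we use only (5), not the particular form (4).

Let $m$ be an upper bound on the inertia. For $p\in\mathbb C$ put
$$P(p)=mp^2+d_0p+k_0,\qquad \Lambda(p)=|P(p)|-d_1|p|-k_1.$$
For $\alpha>0$ define
$$a=d_0-2m\alpha,\qquad b=P(-\alpha),\qquad \mu_\alpha=\min_{\omega\ge0}\Lambda(-\alpha+i\omega). \tag{6}$$
We call the rate $\alpha$ **admissible** if $a$, $b$ and $\mu_\alpha$ are positive. Every $F$ has a splitting with admissible rates: take $k_1=d_1=0$ and $\alpha$ small.

Fix an admissible $\alpha$ and a minimizer $p_*=-\alpha+i\omega_*$ in (6). Set
$$l=\frac{\operatorname{Re}P(p_*)}a,\quad \gamma=\frac{|P(p_*)|}a,\quad \chi=\frac{d_1\gamma}{|p_*|},\quad \lambda=\alpha+l,\quad \kappa=b-ml^2+\alpha\chi, \tag{7}$$
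$$s=\dot e+\lambda e,\qquad Z=\sqrt{\|e\|^2+\|s\|^2/\gamma^2}.$$

The uncertainty enters through the linear map
$$Y_{t,x}\phi=M(q)(\ddot q_d-\lambda\dot e)+C(q,\dot q)(\dot q_d-\lambda e)+g(q)+d(\dot q),$$
which does not involve $\ddot q$. Put
$$\Sigma_{\rm ref}(t)=\Sigma[Y_{t,0}],\qquad \Sigma_{\rm inc}(t,x)=\Sigma[Y_{t,x}-Y_{t,0}].$$
The first matrix is the usual torque covariance at $(q_d,\dot q_d,\ddot q_d)$. The second vanishes at $x=0$.

Choose $\mu\in(0,\mu_\alpha]$ and $\beta\ge0$. The corrected law is
$$\tau=\tau_0-\eta s,\qquad \eta=[\psi]_+/\|s\|^2, \tag{8}$$
where
$$\psi=s^\top r+\beta\sqrt{s^\top\Sigma_{\rm inc}s}-\tfrac12(\mu_\alpha-\mu)\gamma Z^2,\qquad r=\lambda(\hat M-mI)\dot e+\lambda\hat Ce-f.$$
At $s=0$ we have $\psi\le0$ and set $\eta=0$. If $\beta=0$, the covariance term is omitted. If also $\mu=\mu_\alpha$, the correction is simply a third projector, $\eta s=\Pi_0(s,r)$.

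### C. Exponential Stability Analysis

We treat two settings. The first uses the model-error hypothesis of [1]. The second assumes nothing about the trajectory.

- **Setting A.** $\underline mI\preceq\hat M\preceq mI$ with $\underline m>0$, and $\beta=0$. Along the solution, $\|\tilde\tau(t)\|\le\Delta(t)$ almost everywhere, with $\Delta$ continuous on $[0,\infty)$. Put $\mathcal M=\hat M$.
- **Setting B.** Assumption 2 holds, $\hat\phi$ is given by (2), and $\beta$ is that of Lemma 1. Put $\Delta(t)=\beta\|\Sigma_{\rm ref}(t)\|^{1/2}$ and $\mathcal M=M$.

Define $W=(\|e\|^2+s^\top\mathcal Ms/\kappa)^{1/2}$ and $c_v=(\lambda^2+\kappa/\underline m)^{1/2}$. Then $\|e\|\le W$ and $\|\dot e\|\le c_vW$. With $\vartheta=m\gamma^2/\kappa$, which lies in $(0,1]$ by Lemma 2 below, put
$$c=\begin{cases}(1-\vartheta)^{-1/2},&\vartheta\le\frac12,\\ 2\sqrt\vartheta,&\vartheta>\frac12.\end{cases}$$
Thus $1<c\le2$.

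**Theorem 1 (Global exponential bound).** Let Assumption 1 and (5) hold, let $\alpha$ be admissible, and apply (8). Then every maximal solution, from any initial state, exists for all $t\ge0$ and satisfies
$$W(t)\le\max\Big\{\exp(-\alpha t)\,W(0),\ \frac c\mu\sup_{0\le u\le t}\exp(-\alpha(t-u))\,\Delta(u)\Big\}, \tag{9}$$
$$\int_0^t\exp(2\alpha u)\|e\|^2du\le\frac{\kappa W(0)^2}{\mu\gamma}+\frac1{\mu^2}\int_0^t\exp(2\alpha u)\Delta^2du. \tag{10}$$
In Setting A this holds for every solution that obeys the error bound. In Setting B it holds with probability at least $1-\delta$, simultaneously for all references, gains and initial states.

**Remark 1.** For $d_1=0$ the margin has the closed form
$$\mu_\alpha=\begin{cases}b-k_1,&a^2\ge2mb,\\[2pt] \dfrac a{2m}\sqrt{4mk_0-d_0^2}-k_1,&a^2<2mb.\end{cases}$$
To see this, minimize $(b-m\omega^2)^2+a^2\omega^2$ and use $4mb-a^2=4mk_0-d_0^2$.

The proof rests on the following lemma. The optimality condition at $p_*$ yields a Lyapunov inequality that retains the whole margin $\mu_\alpha$.

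**Lemma 2.** If $\alpha$ is admissible, then $l>0$ and $\kappa\ge m\gamma^2>0$. Moreover, for all $e,\dot e$ and all $K,D$ as in (5),
$$s^\top[(\lambda mI-D)\dot e-Ke]+\kappa e^\top\dot e\le-\alpha(m\|s\|^2+\kappa\|e\|^2)-\tfrac12\mu_\alpha\gamma Z^2. \tag{11}$$

*Proof:* See Appendix C.

**Proof of Theorem 1.** In Setting B we work on the event of Lemma 1. Let $\mathcal C$ be the Coriolis matrix of $\mathcal M$. Since $s=\dot q-(\dot q_d-\lambda e)$, in both settings
$$\mathcal M\dot s+\mathcal Cs=\tau-Y_{t,x}\hat\phi-w. \tag{12}$$
Here $w=\tilde\tau$ in Setting A, and $w=Y_{t,x}(\phi-\hat\phi)$ in Setting B. In the latter case apply Lemma 1 to $Y_{t,0}$ and to $Y_{t,x}-Y_{t,0}$. In both cases we obtain
$$-s^\top w\le\|s\|\Delta+\beta\sqrt{s^\top\Sigma_{\rm inc}s}. \tag{13}$$

By (3), (5) and (8),
$$\tau-Y_{t,x}\hat\phi=(\lambda mI-D)\dot e-Ke+r-\eta s. \tag{14}$$
Since $\eta\|s\|^2\ge\psi$ everywhere, Lemma 2 gives
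$$s^\top(\tau-Y_{t,x}\hat\phi)+\kappa e^\top\dot e\le-\alpha(m\|s\|^2+\kappa\|e\|^2)-\tfrac12\mu\gamma Z^2-\beta\sqrt{s^\top\Sigma_{\rm inc}s}. \tag{15}$$

The law is Borel and locally bounded, because
$$\|\eta s\|\le L:=\|r\|+\beta\|\Sigma_{\rm inc}\|^{1/2}. \tag{16}$$
Hence Filippov solutions exist locally. Inequality (15) is affine in $\tau$, and its other ingredients are continuous in $x$. It therefore holds for every torque in the Filippov set of the law.

Let $V=\frac\kappa2W^2=\frac12s^\top\mathcal Ms+\frac\kappa2\|e\|^2$. Combining (12), (13) and (15) with $\dot{\mathcal M}=\mathcal C+\mathcal C^\top$ and $\mathcal M\preceq mI$ gives, almost everywhere,
$$\dot V+2\alpha V\le-\tfrac12\mu\gamma Z^2+\|s\|\Delta. \tag{17}$$

Put $S=\|s\|/\gamma$ and $\varrho=\Delta/\mu$. If the right side of (17) is positive, then $\|e\|^2+S^2<2\varrho S$. This forces $S<2\varrho$ and
$$W^2\le\|e\|^2+\vartheta S^2<2\varrho S-(1-\vartheta)S^2\le c^2\varrho^2,$$
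where the last step maximizes over $S\in[0,2\varrho]$. So the locally absolutely continuous function $\exp(2\alpha t)W^2$ has nonpositive derivative at almost every time at which it is at least $\exp(2\alpha t)c^2\varrho^2$. This proves (9), which also excludes finite escape times.

Finally, insert $\|s\|\Delta\le\frac\mu{2\gamma}\|s\|^2+\frac\gamma{2\mu}\Delta^2$ into (17) to get
$$\dot V+2\alpha V\le\frac\gamma{2\mu}\big(\Delta^2-\mu^2\|e\|^2\big).$$
Multiplying by $\exp(2\alpha t)$ and integrating gives (10). ∎

We turn to sharpness. Take the point-mass model $\hat M=mI$, $\hat g=\hat d=0$ in Setting A, with $K=K_P$, $D=K_D$ and $f=0$. Then $r=0$ and $\eta=0$. Thus (8), the law of [1] and PD+ all produce
$$m\ddot e+D(t)\dot e+K(t)e=-w. \tag{18}$$
A guarantee for any law with this property must hold for (18). As in [1], the model error $w$ is treated as an external signal. By a *schedule* we mean a pair of smooth symmetric matrices $K(t),D(t)$ obeying the bounds in (5).

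**Theorem 2 (Sharpness).** Let $N\ge2$ and $\alpha>0$.

(i) If $\alpha$ is not admissible, some schedule admits a solution of (18) with $w=0$ and $\|e(t)\|\ge\exp(-\alpha t)$ for all $t\ge0$.

(ii) Let $\Gamma>0$. Suppose that for every schedule, every smooth $w$ and every solution, there is a constant $c_0$ such that one of
$$\|e(t)\|\le c_0\exp(-\alpha t)+\Gamma\sup_{0\le u\le t}\exp(-\alpha(t-u))\|w(u)\|,$$
$$\int_0^t\exp(2\alpha u)\|e\|^2du\le c_0+\Gamma^2\int_0^t\exp(2\alpha u)\|w\|^2du$$
holds for all $t\ge0$. Then $\alpha$ is admissible and $\Gamma\ge1/\mu_\alpha$.

*Proof:* Fix $p\ne0$ and let $e(t)=\exp(pt)$ in a coordinate plane. Write $P(p)=|P(p)|\zeta$ with $|\zeta|=1$. Let $S_1(t)$ and $S_2(t)$ be the reflections of this plane with
$$S_1e=-\zeta e,\qquad S_2\dot e=-|p|\zeta e,$$
extended by zero on its orthogonal complement. They are smooth and symmetric, with norm one.

Put $h=\min\{1,|P(p)|/(k_1+d_1|p|)\}$, or $h=0$ if $k_1=d_1=0$. The schedule $K=k_0I+hk_1S_1$, $D=d_0I+hd_1S_2$ gives
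$$m\ddot e+D\dot e+Ke=[\Lambda(p)]_+\zeta e.$$
Hence $e$ solves (18) with $\|w\|=[\Lambda(p)]_+\|e\|$.

Since $P(z-\alpha)=mz^2+az+b$, we have $a,b>0$ exactly when $P$ has no zero with $\operatorname{Re}p\ge-\alpha$. If $\alpha$ is not admissible, such a zero or the minimizer $p_*$ satisfies $\Lambda(p)\le0$. That point is nonzero because $\Lambda(0)=k_0-k_1>0$. This proves (i).

For (ii), take any $p\ne0$ with $\operatorname{Re}p>-\alpha$. Then $\exp(\alpha t)\|e(t)\|$ increases without bound. Letting $t\to\infty$ in either estimate gives $\Gamma[\Lambda(p)]_+\ge1$. By continuity, $\Lambda\ge1/\Gamma$ on the half-plane $\operatorname{Re}p\ge-\alpha$. So $P$ has no zero there, and $\mu_\alpha\ge1/\Gamma$. ∎

With $\mu=\mu_\alpha$, the gain in (10) is therefore exact, and the position radius in (9) is within the factor $c\le2$ of the best possible. If $d_1=0$ and $a^2\ge2mb$, then $\vartheta=mb/(a^2-mb)$. In that case $c\to1$ as $mb/a^2\to0$.

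Lemma 2 also gives an invariant region for the original law. Put $Q=mI-\hat M$ and
$$\widetilde W^2=W^2+\frac{\lambda(\lambda+2\alpha)}\kappa e^\top Qe,\qquad \tilde c=2\sqrt{1+\frac{\lambda(\lambda+2\alpha)(m-\underline m)}\kappa}.$$

**Corollary 1 (Uncorrected law).** Let Assumption 1 hold, let $\alpha$ be admissible, and apply $\tau=\tau_0$ in Setting A with constant $\Delta$. Suppose that on the tube $\|e\|\le R$, $\|\dot e\|\le c_vR$, for all $t$, (5) holds with $f=0$ and $\|\hat C\|\le\bar C$. Suppose also that
$$\tilde\mu:=\mu_\alpha-\frac\lambda\gamma\big[4\alpha^2(m-\underline m)+\bar C(\gamma+2\lambda+4\alpha)\big]>0,\qquad \frac{\tilde c\Delta}{\tilde\mu}<R.$$
Then every solution with $\widetilde W(0)<R$ stays in the tube and satisfies
$$\widetilde W(t)\le\max\{\exp(-\alpha t)\widetilde W(0),\ \tilde c\Delta/\tilde\mu\}.$$

*Proof:* Inside the tube, (11)–(14) with $\eta=0$ give
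$$\dot V+2\alpha V\le-\tfrac12\mu_\alpha\gamma Z^2+\|s\|\Delta-\alpha s^\top Qs-\lambda s^\top Q\dot e+\lambda s^\top\hat Ce.$$
Pass to $\widetilde V=\frac\kappa2\widetilde W^2$ and use $\dot Q=-\hat C-\hat C^\top$. The last three terms are then replaced by
$$-(\lambda+\alpha)\dot e^\top Q\dot e+2\alpha^2\lambda\,e^\top Qe+\lambda\big(s-(\lambda+2\alpha)e\big)^\top\hat Ce.$$
Since $\|s\|\|e\|\le\gamma Z^2/2$, this is at most $\frac12(\mu_\alpha-\tilde\mu)\gamma Z^2$. So (17) holds with $\widetilde V$ and $\tilde\mu$.

Now $\widetilde W\le\tilde cZ/2$ and $\|s\|\le\gamma Z$. Hence $\dot{\widetilde V}\le-2\alpha\widetilde V$ whenever $\widetilde W\ge\tilde c\Delta/\tilde\mu$. The claimed bound follows as long as $\widetilde W<R$, which keeps the state inside the tube. The bound itself prevents $\widetilde W$ from reaching $R$. ∎

For $\epsilon>0$, the projector terms in (4) are scalar gains of size at most $\|\hat g(q)\|\|e\|/\epsilon$ and $\|\hat d(\dot q)\|\|\dot e\|/\epsilon$. If $q_d$ and $\dot q_d$ are bounded, these terms can be included in $K$ and $D$ on the tube.

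### D. Design Interpretations

*Size of the correction.* Law (8) adds the damping $\eta$ and the stiffness $\lambda\eta$, and the added torque is bounded by (16). Let $\mu<\mu_\alpha$. From $\psi\le\|s\|L-\frac12(\mu_\alpha-\mu)\gamma Z^2$ we get, for $x\ne0$,
$$\eta\le\frac{(L/Z)^2}{2\gamma(\mu_\alpha-\mu)},\qquad \eta=0\ \text{ if }\ L\le\tfrac12(\mu_\alpha-\mu)Z.$$
If $f$ is continuous and $f(t,0)=0$, the correction is continuous. Indeed, it vanishes near points with $s=0\ne e$, and $L\to0$ as $x\to0$. The gain $\eta$ may grow with the state and the reference speed.

*Direction of the projectors.* One may replace the two projector terms in (4) by $\Pi_\epsilon(s,\hat g(q))$ and $\Pi_\epsilon(s,\hat d(\dot q))$, and place them in $f$. Their inner products with $s$ are nonnegative. The retained natural forces can then only reduce $\psi$, and hence the correction.

*Scope of optimality.* Theorem 2 concerns a prescribed impedance range, and overriding the impedance can do better. For example, replace $\Sigma_{\rm inc}$ by $\Sigma[Y_{t,x}]$ in Setting B. Then (13), and so Theorem 1, holds with $\Delta=0$. The price is a generally discontinuous term that does not fade near $x=0$, in the spirit of [5], [6].

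## V. Numerical Illustration

We evaluate the formulas for a two-link arm with the nominal data of [1]. No simulation is involved.

Take uniform rods of unit mass and length, gravity $10$, an exact model with an external disturbance bounded by $\Delta$, and $K_P=K_D=10I$. Since $\operatorname{tr}M=2+\cos q_2$, we may take $m=3$. With $\operatorname{sinc}z=\sin(z)/z$, gravity factors as $g(e)=K_Ge$, where
$$K_G=15\operatorname{sinc}(e_1)\begin{bmatrix}1&0\\0&0\end{bmatrix}+5\operatorname{sinc}(e_1+e_2)\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
Because $-0.22\le\operatorname{sinc}\le1$ and $\|K_G(0)\|<22$, the spectrum of $K=10I+K_G$ lies in $[5,32]$. Unit viscous friction gives $D=11I$. Quadratic drag and the projector terms go into $f$.

Thus $(k_0,k_1,d_0,d_1)=(18.5,13.5,11,0)$. By Remark 1, every $\alpha\in(0,0.49]$ is admissible. With $\mu=\mu_\alpha$ we obtain the following rounded values.

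| Rate $\alpha$ | $\lambda$ | $\mu_\alpha$ | Position radius | Lower bound for the class |
|---|---|---|---|---|
| 0.1056 | 1.78 | 3.87 | $0.50\,\Delta$ | $0.26\,\Delta$ |
| 0.3 | 1.83 | 1.91 | $1.05\,\Delta$ | $0.52\,\Delta$ |

If gravity is moved into $f$, then $P(p)=3p^2+11p+10$ and every $\alpha<5/3$ is admissible. All these rates are global. For the same gains, [1] reports the minimal rate $0.1056$ within $\mathcal E$. That figure comes from a learned model and a trade-off against the radius, so the comparison is only indicative.

## VI. Conclusion

The projector law of [1] can fail to converge even with an exact model. For bounded inertia and unlimited torque, one rank-one correction gives global exponential convergence to a ball proportional to the model uncertainty. For $N\ge2$ and a prescribed impedance range, the worst-case rates and weighted $\mathcal L_2$ gain are exact, and the position radius is optimal within a factor of two. The exact radius, sharpness for $N=1$ and torque limits are not settled here.

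## Appendix: Supplementary Proofs

### A. Proof of Lemma 1

We have $\tilde y=A(\phi-\phi_0)+\xi$ with $\xi_i=\theta_i-M(q_i)\nu_i$. The vector $\xi$ is centered Gaussian with covariance at most $\Omega$. Hence $\xi^\top\Omega^{-1}\xi\le\Xi$ with probability at least $1-\delta$. The rest of the argument is pathwise on this event, so the dependence of $A$ on the noise does not matter.

On $\mathcal H\times\mathbb R^{nN}$ let $T=(A,\Omega^{1/2})$ and $z=(\phi-\phi_0,\Omega^{-1/2}\xi)$. Then $Tz=\tilde y$, $TT^*=G$ and $\|z\|^2\le B^2+\Xi$.

The vector $\hat z=T^*G^{-1}\tilde y$ has first component $\hat\phi-\phi_0$ and squared norm $\tilde y^\top G^{-1}\tilde y$. The difference $z-\hat z$ lies in $\ker T$ and is orthogonal to $\hat z$, so $\|z-\hat z\|\le\beta$.

Now $v^\top Y(\phi-\hat\phi)=\langle(Y^*v,0),z-\hat z\rangle$. The projection of $(Y^*v,0)$ onto $\ker T$ has squared norm $v^\top\Sigma[Y]v$. The Cauchy–Schwarz inequality completes the proof. ∎

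### B. Proof of Proposition 1

(a) With $k=k_g+K_P$, the closed loop is
$$m\ddot e+K_D\dot e+ke+\Pi_\epsilon(e,k_gq)=0.$$
Let $y$ solve $m\ddot y+K_D\dot y+ky=0$ with $y(0)=0$ and $\dot y(0)=1$. Choose $T>0$ with $\dot y>0$ on $[-T,T]$. There is $t_1\in(0,T)$ with $y(t_1)=-y(t_1-T)>0$. Define
$$e^0(t)=(-1)^jy(t-jT)\quad\text{on }[t_1+(j-1)T,\ t_1+jT],\quad j\in\mathbb Z.$$
This function is continuous and $2T$-periodic. At $t_1+jT$ it has sign $(-1)^j$, and $m\dot e^0$ jumps by $-(-1)^jJ$, where $J=m(\dot y(t_1)+\dot y(t_1-T))>0$.

Let $e=e^0*\varphi$, where $\varphi\ge0$ is a smooth nonzero bump with small support about zero. Then
$$m\ddot e+K_D\dot e+ke=-H,\qquad H(t)=J\sum_j(-1)^j\varphi(t-t_1-jT),$$
and $(-1)^je>0$ on the support of the $j$th summand. Scaling $\varphi$ makes $\max|e|\ge E$.

Set $q=H(\epsilon+e^2)/(k_ge^2)$ near these supports, and $q=0$ elsewhere. Then $q$ is smooth and periodic, and $\Pi_\epsilon(e,k_gq)=H$. The required reference is $q_d=q-e$.

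(b) The closed loop is
$$m\ddot e+(d_f+K_D)\dot e+K_Pe+\Pi_0(\dot e,d_f(v+\dot e))=0.$$
The last term equals $d_f(v+\dot e)$ for $\dot e>0$, and zero for $-v<\dot e<0$. Its Filippov set at $\dot e=0$ is $[0,d_fv]$, which contains $-K_Pe$.

(c) Let $M=\operatorname{diag}(1,\iota(q_1),\iota(q_1))$ with $\iota(q_1)=(3+\sin q_1)/4$, and write $z=q_2+iq_3$. Then
$$M\ddot q+C\dot q=\big(\ddot q_1-\tfrac12\iota'|\dot z|^2,\ \iota\ddot z+\iota'\dot q_1\dot z\big).$$
For a positive integer $j$, take $q_1=2\pi j$ and $z=\sqrt{16\pi jk_0}\,\exp(it)$. This gives
$$M\ddot q+C\dot q+d_0\dot q+k_0q=\big(0,(k_0-\tfrac34+id_0)z\big)=:u.$$
The symmetric matrix
$$S=\frac{uq^\top+qu^\top}{\|q\|^2}-\frac{(q^\top u)\,qq^\top}{\|q\|^4}$$
satisfies $Sq=u$ and $\|S\|\le3\|u\|/\|q\|=O(j^{-1/2})$. It is the conjugate of $S(0)$ by a rotation of unit speed, so $\|\dot S\|\le2\|S\|$. For large $j$, the gain $K_P=k_0I-S$ has all the stated properties. ∎

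### C. Proof of Lemma 2

As a function of $u=\omega^2\ge0$, the quantity minimized in (6) is
$$\sqrt{(b-mu)^2+a^2u}-d_1\sqrt{\alpha^2+u}-k_1.$$
It is smooth because $a,b,\alpha>0$, and it tends to infinity. From now on let $u=\omega_*^2$. The derivative there equals $\sigma/(2\gamma)$, where $\sigma=a-2ml-\chi$. Minimality gives
$$\sigma\ge0,\qquad \sigma u=0. \tag{19}$$

Put $k_*=k_1+\mu_\alpha>0$. The definitions (6) and (7) give
$$b=al+mu,\qquad \gamma^2=l^2+u,\qquad a\gamma=d_1|p_*|+k_*. \tag{20}$$
Multiply the last identity by $\gamma$. Using $\gamma d_1|p_*|=\chi(\alpha^2+u)$ and (19), we find
$$\gamma k_*=al^2+(a-\chi)u-\chi\alpha^2=al^2+2mlu-\chi\alpha^2.$$
Consequently,
$$2lb=al^2+\chi\alpha^2+\gamma k_*>0, \tag{21}$$
so $l>0$. Also $\kappa-m\gamma^2=l(a-2ml)+\alpha\chi\ge0$, by (19) and (20).

Define
$$\Phi=s^\top[(d_0-\lambda m)\dot e+k_0e]-\kappa e^\top\dot e-\alpha(m\|s\|^2+\kappa\|e\|^2).$$
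With $y=\dot e+\alpha e$ we have $s=y+le$ and
$$\Phi=s^\top[(a-ml)y+be]-\kappa e^\top y.$$
We claim that
$$\Phi=\tfrac a2\|s\|^2+\tfrac\chi2\|\dot e\|^2+\tfrac{\gamma k_*}2\|e\|^2+\tfrac\sigma2\|y\|^2. \tag{22}$$
On both sides, the coefficient of $\|y\|^2$ is $a-ml$, by the definition of $\sigma$. The coefficient of $e^\top y$ is $al-\alpha\chi$, by the definition of $\kappa$. The coefficient of $\|e\|^2$ is $lb$, by (21). This proves (22).

Drop the last term of (22) and substitute $a=(d_1|p_*|+k_*)/\gamma$:
$$\begin{aligned}\Phi&\ge\frac{d_1}2\Big(\frac{|p_*|}\gamma\|s\|^2+\frac\gamma{|p_*|}\|\dot e\|^2\Big)+\frac{k_1+\mu_\alpha}2\Big(\frac{\|s\|^2}\gamma+\gamma\|e\|^2\Big)\\&\ge d_1\|s\|\|\dot e\|+k_1\|s\|\|e\|+\tfrac12\mu_\alpha\gamma Z^2.\end{aligned}$$
By (5), the first two terms of the last line dominate $-s^\top[(D-d_0I)\dot e+(K-k_0I)e]$. This gives (11). ∎
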